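# Step-Size Limits and Noise-Driven Divergence in Minibatch Gradient Tracking Langevin Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhar, Bai, George and Busart (2025) introduced the gradient tracking Langevin sampler GT-DULA. They claim that it is stable with minibatch gradients under only Lipschitz gradients, a log-Sobolev inequality (LSI) and a step-size condition. We study how large the step can be when the two consensus steps are equal and the mixing matrix is positive semidefinite. We give an explicit three-term threshold below which the sampler is stable on every connected network. For condition numbers of at least 20, the threshold is sharp up to an absolute constant on all vertex-transitive networks. It is also sharp on any network where the growth rate of the noise is large enough relative to the LSI constant. The main example is a two-dimensional posterior on which minibatch noise drives a ratchet: the iterates diverge exponentially, almost surely, from every initial state. Such examples exist on every connected network inside the step-size range of Bhar et al. A variant gives the worst-case contribution of a large minibatch variance to the KL bias, for ill-conditioned posteriors on vertex-transitive networks.

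**Keywords:** decentralized Bayesian learning, gradient tracking, stochastic gradients, log-Sobolev inequality, lower bounds

## 1. Introduction

Agents that hold separate datasets can sample from their joint posterior by combining local Langevin steps with exchanges between neighbors. When the datasets are large, they use minibatch gradients. The variance of such a gradient is rarely bounded, since it typically grows with the squared distance from the posterior mean. A sampler that drifts away therefore becomes noisier, and something must prevent this feedback from running away.

Convexity or dissipativity usually plays that role. Bhar et al. (2025) propose to use the LSI alone, which is attractive because it suffices for the exact-gradient Langevin algorithm on smooth targets (Vempala and Wibisono, 2019). This paper shows that their proposal can be carried out, finds the step size it requires, and constructs the obstruction to larger steps.

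### 1.1. Related Work

Decentralized Langevin sampling under an LSI was analyzed by Parayil et al. (2020). Gürbüzbalaban et al. (2021) and Bajwa et al. (2025) allow stochastic gradients but assume strong convexity and bounded variance. For one agent, Das et al. (2023) treat linearly growing noise under an LSI. With a fixed batch size they assume moment bounds on the iterates, which they verify under dissipativity.

In optimization, Koloskova et al. (2021) and Alghunaim and Yuan (2022) sharpened the network dependence of gradient tracking. Takezawa et al. (2026) obtained full-spectrum bounds for decentralized SGD. Alghunaim et al. (2026) did so for strongly convex gradient tracking, with lower bounds on particular networks. Under the Polyak–Łojasiewicz (PL) inequality, Gower et al. (2021) give sufficient steps and error floors for SGD, and Masiha et al. (2026) give oracle lower bounds. Wu (2026, Proposition 9.5) makes SGD diverge when the step times the Lipschitz constant of the noise is large. In our example that product can be arbitrarily small.

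Transport by unbiased noise is the classical ratchet effect (Reimann, 2002). Li et al. (2022) showed that SGD noise can produce a non-gradient drift along a manifold of minimizers. Our example builds on these ideas. Our upper bound uses a centering of the tracker as in Alghunaim and Yuan (2022), and the connection between the LSI and the PL inequality (Chewi and Stromme, 2024).

### 1.2. Contribution

We prove a stability condition for minibatch GT-DULA that needs no convexity, dissipativity or bound on heterogeneity (Theorem 1). We then show that its three restrictions are necessary, under a balance condition on the network for the two that involve noise (Theorem 2 and Corollary 3). To our knowledge, these are the first matching step-size bounds for a decentralized minibatch sampler under an LSI.

The example also shows that the consensus, KL and gradient errors of Bhar et al. can all be unbounded under their hypotheses. Finally, under the same balance condition, the coefficient of the minibatch variance in our KL bound is optimal when the variance and condition number are large (Theorem 4). All results assume equal consensus steps and a positive semidefinite mixing matrix.

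## 2. Problem Formulation

There are $n\ge2$ agents on a graph with Laplacian $\mathcal L$, whose nonzero eigenvalues are $\lambda_2\le\dots\le\lambda_n$. Agent $i$ has an energy $E_i$ on $\mathbb R^{d_w}$. The posterior is $p^*\propto e^{-nf}$, where $f=\frac1n\sum_iE_i$, and its mean is $w^*$.

Let $\alpha$ be the gradient step and $\beta$ the common consensus step. Put $h=\alpha n$, $A=\beta\mathcal L$ and $W=I-A$. GT-DULA is

$$
\mathbf w_{k+1}=W\mathbf w_k-h\mathbf d_k+\sqrt{2h}\,\mathbf v_k,\qquad
\mathbf d_{k+1}=W\mathbf d_k+\hat{\mathbf g}_{k+1}-\hat{\mathbf g}_k, \tag{1}
$$

with $\mathbf d_0=\hat{\mathbf g}_0$. The $\mathbf v_k$ are independent standard Gaussians, and $\hat g_{i,k}$ is a minibatch gradient of $E_i$ at $w_{i,k}$. Matrices act on the agent index.

For a stacked vector $\mathbf u$, write $\bar u$ or $\langle\mathbf u\rangle$ for its average over agents. Set $\tilde{\mathbf u}=\mathbf u-\mathbf 1\bar u$ and $\|\mathbf u\|^2=\frac1n\sum_i|u_i|^2$. Let $F_k$ be the KL divergence of the law of $\bar w_k$ from $p^*$. We call GT-DULA *stable* on an instance if $\sup_k\mathbb E\|\mathbf w_k\|^2<\infty$ for every deterministic $\mathbf w_0$.

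## 3. Methodology

We first separate the average from the disagreement. Let $A^+$ be the pseudoinverse of $A$, and define

$$
\zeta_k=\big(\tilde{\mathbf w}_k,\;2hA^+(\mathbf d_k-\hat{\mathbf g}_k)\big),\qquad
J\mathbf u=(\tilde{\mathbf u},2\tilde{\mathbf u}),\qquad
\mathcal W=\begin{pmatrix}W&-A/2\\0&W\end{pmatrix}.
$$

Since $\mathbf d_k-\hat{\mathbf g}_k$ has average zero, (1) becomes the Markov chain

$$
\bar w_{k+1}=\bar w_k-h\langle\hat{\mathbf g}_k\rangle+\sqrt{2h}\,\bar v_k,\qquad
\zeta_{k+1}=\mathcal W\zeta_k-hJ\hat{\mathbf g}_k+\sqrt{2h}\,(\tilde{\mathbf v}_k,0). \tag{2}
$$

On an eigenspace of $A$ with eigenvalue $a_j\in(0,1]$, the norm of $\mathcal W$ is at most $1-a_j/2$.

Our examples are slightly warped Gaussians in $w=(x,y)$. Fix a smooth function $P$ such that:

- $P'(\theta+1)=-P'(\theta)$, so that $P$ is 2-periodic;
- $0\le P'\le1$ on $[0,1]$, and $P'=1$ on $[1/6,5/6]$;
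- $P'=0$ within distance $1/12$ of the integers.

Let $\eta$ be the reciprocal of a large integer and let $\varepsilon=\eta^6$. Define

$$
\phi(t)=\frac{t}{\sqrt{1+t^2}},\qquad
\psi(\theta,t)=P(\theta)\phi(t)+\frac{\eta}{2\pi}\sin(2\pi\theta)\phi(t)^2,\qquad
\chi=\frac{\psi}{t},
$$

$$
f(x,y)=\mu x^2+\tfrac12\big(y-\varepsilon\ell\,\chi(\theta,y/\ell)\big)^2. \tag{3}
$$

With $\tau$ a uniform random sign, we use two versions.

- **Geometric ratchet:** $\ell=\delta x$ and $\theta=\delta^{-1}\log|x|$, with $\ell\chi=0$ at $x=0$. The minibatch energy is $f+\tau sxy$.
- **Periodic ratchet:** $\ell$ is constant and $\theta=x/\ell$. The minibatch energy is $f+\tau\sigma y$.

In Bayesian terms, the prior is proportional to $e^{-nf}$ and the batch size is one. Every agent holds the same two observations, with negative log-likelihoods $\pm sxy/2$ or $\pm\sigma y/2$.

Informally, the minibatches shake $y$, and $|\ell|$ is matched to the amplitude of this motion. Near an integer value of $\theta$, the shaking pushes $x$ outward whatever the sign of $y$. Crossing such a point backward requires the shaking to be abnormal for a long time. Reaching the next integer requires only a slight imbalance among the signs. Both events are rare, but the second is far more likely. In the geometric ratchet the noise and the restoring force both grow linearly in $x$, so this advantage persists at every distance.

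## 4. Theoretical Results

We use the following assumptions.

**Assumption 1.** *Minibatch gradients are unbiased, $L$-Lipschitz, and drawn independently across agents and iterations. For some $\sigma\ge0$ and $s\in[0,L]$, their errors satisfy $(\mathbb E|\xi_i(w)|^2)^{1/2}\le\sigma+s|w-w^*|$.*

For finite datasets the last inequality always holds with $s=L$ and some $\sigma$.

**Assumption 2.** *The graph is connected and undirected, and $0<\beta\le1/\lambda_n$.*

**Assumption 3.** *The posterior satisfies an LSI with constant $\rho_U=n\mu$, where $0<\mu\le L$. That is, $\mathrm{KL}(q\|p^*)\le\frac1{2n\mu}\mathbb E_q|\nabla\log(q/p^*)|^2$ for all $q$.*

The network enters through

$$
a=\beta\lambda_2,\qquad K=\operatorname{tr}A^+,\qquad \nu=\frac{hL}{n}(1+hLK).
$$

Here $K$ is Kemeny's constant of $W$. The ratchet lower bounds need one more condition, with a parameter $\omega\ge1$.

**Condition B($\omega$).** *At least half of the agents satisfy $1+nhLA^+_{ii}\ge(1+hLK)/\omega$.*

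This holds with $\omega=1$ on vertex-transitive graphs. On every graph it holds with $\omega=1+hLK$, and also with $\omega=\lambda_n/\lambda_2$.

In the statements below, $c$ and $C$ are positive absolute constants, and $c_\omega,C_\omega$ depend only on $\omega$. Proofs are in the Appendix.

### 4.1. Stability of the samples

**Theorem 1.** *Under Assumptions 1–3, suppose that $hL\le ca$ and $s^2\nu\le c\mu^2$. Then GT-DULA is stable. For every deterministic start there is $V_0<\infty$ such that, for $k\ge1$,*

$$
F_k\le n\Big(1-\frac{h\mu}8\Big)^kV_0+C\frac L\mu(1+hLK)(h\sigma^2+d_w)+\frac{d_w}2\log\frac1{2h\mu}. \tag{4}
$$

Beyond the constants in the assumptions, heterogeneity affects only $V_0$. We use (4) for stability and for its coefficient of $\sigma^2$. Its terms in $d_w$ are crude and do not vanish with $h$.

### 4.2. Divergence above the threshold

**Theorem 2.** *Let Assumption 2 hold, with $0<\mu\le L/20$ and $0\le s\le L$.*

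*(a) If $hL>80a$, GT-DULA is unstable on a one-dimensional Gaussian instance with exact gradients that satisfies Assumptions 1 and 3.*

*(b) Suppose that $hL\le80a$, Condition B($\omega$) holds, and $s^2\nu\ge C_\omega\mu^2$. There is a two-dimensional instance satisfying Assumptions 1 and 3, with $\sigma=0$ and identical data at all agents, and a number $\varrho>0$, such that from every start*

$$
\liminf_{k\to\infty}\frac1k\log|\bar w_k|\ge\varrho\quad\text{almost surely}. \tag{5}
$$

*Moreover, $F_k$, $\mathbb E\|\tilde{\mathbf w}_k\|^2$ and $\mathbb E\|\mathbf d_k-\mathbf 1\nabla f(\bar w_k)\|^2$ all grow exponentially.*

In (b), every minibatch gradient vanishes at the posterior mean, which is also the mode. The chain escapes even if all agents start from one exact posterior sample.

Fix the network and $L,\mu,s$. Let $h_{\rm crit}$ be the supremum of those $h_0$ for which every $h\le h_0$ is stable on every instance with these constants. Define

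$$
h_*=\min\{h_1,h_2,h_3\},\qquad
h_1=\frac aL,\quad h_2=\frac{n\mu^2}{Ls^2},\quad h_3=\frac{\mu}{Ls}\sqrt{\frac nK}.
$$

**Corollary 3.** *Let Assumption 2 hold, with $0<\mu\le L/20$ and $0<s\le L$. Then $h_{\rm crit}\ge ch_*$. Also, $h_{\rm crit}\le Ch_*$ in each of the following cases:*

1. *the graph is vertex-transitive;*
2. *$h_*=h_1$;*
3. *$s/\mu\ge C\sqrt{nK}$.*

*On any graph, the upper bound holds with a constant depending only on $\lambda_n/\lambda_2$.*

The restriction $h_1$ comes from consensus, $h_2$ from noise in the network average, and $h_3$ from noise in the disagreement between agents.

### 4.3. Bias of the posterior

When the variance is bounded, the ratchet carries the chain only a finite distance. That distance is enough to make (4) sharp in $\sigma^2$.

**Theorem 4.** *Let Assumption 2 and Condition B($\omega$) hold, with $hL\le80a$ and $0<\mu\le c_\omega L$. For every $\sigma$ sufficiently large in terms of the other parameters, there is a two-dimensional instance satisfying Assumptions 1 and 3, with $s=0$ and identical data at all agents, such that from every deterministic start*

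$$
\limsup_{k\to\infty}F_k\ge c_\omega\frac L\mu(1+hLK)\,h\sigma^2.
$$

Thus neither the condition number nor the network factor can be removed from this term, even without heterogeneity.

### 4.4. Comparison with the earlier analysis and discussion

The table compares orders when all agents have comparable Lipschitz constants. Sharpness is in the sense of Corollary 3 and Theorem 4.

| | Bhar et al. (2025), as claimed | Sharp order |
|---|---|---|
| Consensus restriction on $h$ | $a/L$, from their (14) | $a/L$ |
| Further restriction on $h$ | $\mu/L^2$ | $\min\{h_2,h_3\}$ |
| Minibatch term in the KL bias | second order in $h$ | $(L/\mu)(1+hLK)h\sigma^2$ |

Their step-size condition is insufficient on every network. Take any $\beta\le1/\lambda_n$, with $L=s=1$ and $h=\mu/8$. For small $\mu$ we have $h\le\min\{a/4,1/K\}$, and $\nu/\mu^2\ge1/(8n\mu)$ is arbitrarily large. So Theorem 2(b) applies with $\omega=2$.

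In their notation, this instance has $L_1\le1$, $\bar LL_2\le n$ and $\rho_U=n\mu$, so their Condition 1 holds. Hence their Theorem 1 and Lemma 5 are false for freshly drawn minibatches, and their Theorems 2 and 4 cannot hold with finite constants.

Two steps of their proof lose the minibatch noise. Their (29) compares consecutive stochastic gradients as if both used the same batch. Their (42) discards the minibatch error, although it is correlated with the interpolated iterate.

## 5. Worked Examples

Take $s=L$, $\kappa=L/\mu\ge20$ and $\beta=1/\lambda_n$. The constants in our construction are very large and its escape rate is small, so we evaluate the threshold analytically and report no simulations.

### 5.1. Complete Graph

Here $a=1$ and $K=n-1$, so $Lh_{\rm crit}\asymp\min\{n/\kappa^2,1/\kappa\}$. Adding agents enlarges the stable range of $h$ only until $n\asymp\kappa$. The restriction $h\lesssim\mu/L^2$ of Bhar et al. has the optimal order for $\kappa\le n$. For larger $\kappa$ it is too generous by a factor of order $\kappa/n$.

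### 5.2. Ring

Here $a\asymp n^{-2}$ and $K\asymp n^2$, so $h_3\asymp\sqrt{h_1h_2}$ and $Lh_{\rm crit}\asymp\min\{n^{-2},n/\kappa^2\}$. Consensus limits the step until $\kappa\asymp n^{3/2}$, and minibatch noise limits it afterward.

## 6. Conclusions

An LSI does control minibatch GT-DULA, but the required step depends on both the condition number and the network. The obstruction is a ratchet driven by the minibatch noise. We have not treated unequal consensus steps or indefinite mixing matrices. The exact order of the threshold on unbalanced networks, outside the cases of Corollary 3, also remains open.

# Appendix

We use three standard facts.

- **Transport** (Otto and Villani, 2000). An LSI with constant $\rho$ implies $W_2^2(q,p^*)\le2\,\mathrm{KL}(q\|p^*)/\rho$. It also implies $\operatorname{Cov}(p^*)\preceq I/\rho$.
- **Perturbation** (Holley and Stroock, 1987). Multiplying a density by a function with values in $[b_1,b_2]$ and normalizing preserves an LSI, with its constant multiplied by $b_1/b_2$.
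- **Concentration** (Talagrand, 1996). A convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its mean by more than $r$ with probability at most $Ce^{-cr^2}$.

## Proof of Theorem 1

Let $G(w)=(\nabla E_i(w))_i$. We center the tracker at a moving average of $\bar w_k$. Set

$$
m_0=\bar w_0,\qquad e_k=\bar w_k-m_k,\qquad m_{k+1}=m_k+ae_k,
$$

and let $\zeta'_k=\zeta_k+(0,2hA^+G(m_k))$. By (2),

$$
\begin{aligned}
\zeta'_{k+1}&=\mathcal W\zeta'_k-hJ\big(\hat{\mathbf g}_k-G(m_k)\big)+\big(0,2hA^+[G(m_{k+1})-G(m_k)]\big)+\sqrt{2h}\,(\tilde{\mathbf v}_k,0),\\
e_{k+1}&=(1-a)e_k-h\langle\hat{\mathbf g}_k\rangle+\sqrt{2h}\,\bar v_k.
\end{aligned}
$$

Let $\mathbb E_k$ denote expectation given the history before the $k$th minibatch. Put

$$
D_k=\|\zeta'_k\|^2+|e_k|^2,\quad
D_k^*=\|(A^+)^{1/2}\zeta'_k\|^2+|e_k|^2/a,\quad
\Sigma_k=\sigma^2+s^2|\bar w_k-w^*|^2.
$$

Then $D_k\le D_k^*\le D_k/a$ and $\mathbb E_k|\xi_i|^2\le3\Sigma_k+3L^2|\tilde w_{i,k}|^2$. The two middle terms in the recursion for $\zeta'$ have conditional mean of norm at most $ChL\sqrt{D_k}$. Independence across agents gives

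$$
\mathbb E_k\|(A^+)^{1/2}\boldsymbol\xi\|^2=\frac1n\sum_iA^+_{ii}\,\mathbb E_k|\xi_i|^2\le\frac{3K}{n}\Sigma_k+\frac{3L^2}{a}D_k.
$$

Apply $((1-t)p+q)^2\le(1-t)p^2+q^2/t$, with $t=a_j/2$ on each eigenspace and $t=a$ for $e_k$. Since $1/a\le K$,

$$
\mathbb E_kD^*_{k+1}\le D^*_k-\Big(\frac12-\frac{Ch^2L^2}{a^2}\Big)D_k+\frac{Ch^2}{a^2}|\nabla f(\bar w_k)|^2+\frac{CK}{n}(h^2\Sigma_k+hd_w).
$$

Smoothness of $f$ and $|\mathbb E_k\langle\hat{\mathbf g}_k\rangle-\nabla f(\bar w_k)|\le L\|\tilde{\mathbf w}_k\|$ give

$$
\mathbb E_kf(\bar w_{k+1})\le f(\bar w_k)-\frac h2|\nabla f(\bar w_k)|^2+hL^2D_k+\frac{CL}{n}(h^2\Sigma_k+hd_w).
$$

Let $f^*=\inf f$ and $V_k=f(\bar w_k)-f^*+8hL^2D_k^*$. For $hL\le ca$ we obtain

$$
\mathbb E_kV_{k+1}\le V_k-\frac h4|\nabla f(\bar w_k)|^2-hL^2D_k+C\nu(h\Sigma_k+d_w).
$$

Now use Lemma 5 and $hL/n\le\nu$. Since $s^2\nu\le c\mu^2$, the first inequality of the lemma absorbs the distance term in $\Sigma_k$ into half of the gradient term and the term in $d_w$. The second inequality, together with $D_k\ge aD_k^*\ge h\mu D_k^*$, then gives

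$$
\mathbb E_kV_{k+1}\le(1-h\mu/8)V_k+C\nu(h\sigma^2+d_w). \tag{6}
$$

Thus $\sup_k\mathbb EV_k<\infty$. Stability follows from Lemma 5 and $|\nabla f|^2\le2L(f-f^*)$.

For $k\ge1$, the last Gaussian increment shows that $\bar w_k$ has entropy at least $\frac{d_w}2\log(4\pi eh/n)$. Also, $\log\int e^{-n(f-f^*)}$ is at most the entropy of $p^*$. By the covariance bound, that entropy is at most $\frac{d_w}2\log(2\pi e/(n\mu))$. Hence

$$
F_k\le n\mathbb EV_k+\frac{d_w}2\log\frac1{2h\mu}.
$$

Iterating (6) proves (4). ∎

## Proof of Theorem 2(a)

Choose $\varphi_0$ with $A\varphi_0=a\varphi_0$ and $\|\varphi_0\|=1$. Let $t=\langle|\varphi_0^2-1|\rangle$, so that $\langle|\varphi_0|\rangle\ge1-t$. The vector $\varphi_1=(\mathbf 1+\varphi_0)/\sqrt2$ satisfies $\langle|\varphi_1^2-1|\rangle\ge1-3t/2$. One of these two unit vectors, call it $\varphi$, therefore has $\langle|\varphi^2-1|\rangle\ge2/5$.

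Set $r_i=\operatorname{sign}(\varphi_i^2-1)$, $q_i=\mu-\frac L4(r_i-\bar r)$ and $E_i(w)=q_iw^2/2$. Then $|q_i|\le L$ and $\bar q=\mu$, so Assumptions 1 and 3 hold. Moreover, $\langle q\varphi^2\rangle\le\mu-L/10\le-L/20$.

With $Q=\operatorname{diag}(q_i)$, consider the symmetric matrix

$$
\Pi(z)=(zI-W)^2+h(z-1)Q.
$$

We have $\frac1n\varphi^\top\Pi(1+a)\varphi\le4a^2-haL/20<0$, while $\Pi(z)\succ0$ for large $z$. Hence $\Pi(z)b=0$ for some $z>1$ and $b\ne0$.

Let $R_k=b^\top[\mathbf w_{k+1}+(zI-2W+hQ)\mathbf w_k]$. Eliminating $\mathbf d_k$ from (1) gives

$$
R_{k+1}=zR_k+\sqrt{2h}\,b^\top(\mathbf v_{k+1}-W\mathbf v_k).
$$

For $k\ge2$, the coefficient of $\mathbf v_1$ in $R_k$ is $\sqrt{2h}\,z^{k-2}b^\top(zI-W)\ne0$. Thus the variance of $R_k$ diverges. ∎

## Proof of Theorem 2(b)

In the ratchet arguments, $c$, $C$ and the constants in $O(\cdot)$ may depend on $\omega$ but not on $\eta$. We choose $\eta$ last, sufficiently small in terms of $\omega$.

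**Normalization.** Replacing each energy $E(w)$ by $E(\sqrt\lambda\,w)$ multiplies $L,\mu,s,\sigma^2$ by $\lambda$. A run with step $h$ on the new instance is a rescaled run with step $\lambda h$ on the old one.

Take $\lambda=\varepsilon L/80$. It suffices to construct an instance with 2-Lipschitz minibatch gradients for

$$
h'=\lambda h,\qquad \mu'=\mu/\lambda,\qquad s'=\varepsilon^2s/L.
$$

Replacing $hL$ by $h'$ multiplies $\nu$ by at least $(\varepsilon/80)^2$. It preserves Condition B($\omega$), because that inequality is affine in $hL$ and holds at zero.

We drop the primes and from now on write $\nu_i=h/n+h^2A^+_{ii}$ and $\nu=\frac1n\sum_i\nu_i$. Then

$$
h\le\varepsilon a,\qquad \nu\le2\varepsilon,\qquad \nu_i\ge\nu/\omega\ \text{ for at least half of the agents}. \tag{7}
$$

For $C_\omega$ large enough, the hypothesis also gives

$$
s\le\varepsilon^2,\qquad \delta:=s\sqrt\nu\le s,\qquad \mu\le\varepsilon^2\delta. \tag{8}
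$$

We use the geometric ratchet with this $\delta$. By Lemma 6 it satisfies the smoothness and LSI requirements, and $f=\mu x^2+y^2/2-\varepsilon H$. Since $f$ is even, $w^*=0$. The minibatch error has size $s|w|$, so $\sigma=0$.

**A linear reference process.** Let $U=(\bar y,\zeta)$, with $\|U\|^2=\bar y^2+\|\zeta\|^2$. The state of the chain is $(\bar x,U)$. Define

$$
MU=\big((1-h)\bar y,\ \mathcal W\zeta-hJ(0,\tilde{\mathbf y})\big),\qquad
\mathcal J\boldsymbol\tau=\big(\bar\tau,J(0,\boldsymbol\tau)\big).
$$

By (7), $\|M\|\le1-h$. Also $\|\mathcal J\|\le\sqrt5$. Extend the minibatch signs independently to negative times, and let $U^\circ$ be the stationary solution of

$$
U^\circ_{k+1}=MU^\circ_k-h\nu^{-1/2}\mathcal J\boldsymbol\tau_k.
$$

Its $x$-components vanish, and $\|U_k^\circ\|\le\sqrt{5/\nu}$. Let $Y_k=\mathbf 1\bar y_k^\circ+\tilde{\mathbf y}_k^\circ$ be its vector of $y$-positions, and put

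$$
S_k=\langle\phi(Y_k)\rangle,\qquad T_k=\langle\phi(Y_k)^2\rangle,
$$

$$
Z_k=1+\|U_k^\circ\|+h\sum_{t\ge0}(1-h/2)^t\|U^\circ_{k-1-t}\|.
$$

These quantities depend only on the signs.

**Reduction to one coordinate.** The minibatch gradient is $(0,y_i)+s\bar x(0,\tau_i)+b_i$, where

$$
b_i=(2\mu x_i,0)-\varepsilon\nabla H(w_i)+s\tau_i(y_i,\tilde x_i).
$$

By (8) and Lemma 6, $\|\mathbf b\|\le C\varepsilon\delta|\bar x|+Cs\|U\|$. Equation (2) becomes

$$
\begin{aligned}
U_{k+1}&=MU_k-hs\bar x_k\mathcal J\boldsymbol\tau_k+O(h\|\mathbf b_k\|+\sqrt h\|\mathbf v_k\|),\\
\bar x_{k+1}&=\bar x_k-h\bar b_k^x+\sqrt{2h}\,\bar v_k^x.
\end{aligned} \tag{9}
$$

Suppose the chain starts in the cone $\{\bar x>0,\ \|U\|\le\bar x\}$. Put $\ell_k=\delta\bar x_k$ and $\theta_k=\delta^{-1}\log\bar x_k$. Call step $k$ *quiet* if $\sqrt{2h}\|\mathbf v_k\|\le h\varepsilon^2\ell_k$. A quiet step from the cone satisfies

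$$
\|U_{k+1}\|\le(1-h+Chs)\bar x_k,\qquad |\bar x_{k+1}/\bar x_k-1|\le Chs. \tag{10}
$$

So the chain remains in the cone as long as all steps are quiet, which we assume for now.

Let $\hat U_k=U_k/\ell_k$, $\mathcal E_k=\|\hat U_k-U_k^\circ\|$ and $r_k=(\bar x_{k+1}-\bar x_k)/\ell_k$. By (9), $|r_k|\le Ch(\varepsilon+s\|\hat U_k\|)$. Since $\ell_{k+1}=\ell_k(1+\delta r_k)$ and $\|\hat U_{k+1}\|\le1/\delta$, we have

$$
\|\hat U_{k+1}-U_{k+1}/\ell_k\|\le|r_k|.
$$

Dividing (9) by $\ell_k$ and using $s/\delta=\nu^{-1/2}$ therefore gives

$$
\mathcal E_{k+1}\le(1-h)\mathcal E_k+Ch(\varepsilon+s\|\hat U_k\|)\le(1-h/2)\mathcal E_k+Ch\varepsilon(1+\|U_k^\circ\|).
$$

As $\mathcal E_0\le C/\delta$, there is a deterministic $k_0$ such that $\mathcal E_k\le C\varepsilon Z_k$ for $k\ge k_0$.

For such $k$, replacing $w_{i,k}$ by $(\bar x_k,\ell_kY_{i,k})$ changes $\langle\partial_xH\rangle/\ell_k$ by at most $C\mathcal E_k$. The remaining terms of $r_k$ are $O(h\varepsilon^2Z_k)$ by (8). So is the difference between $r_k$ and $\theta_{k+1}-\theta_k=\delta^{-1}\log(1+\delta r_k)$, by (10). Lemma 6 now yields

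$$
\theta_{k+1}-\theta_k=h\varepsilon\big[P'(\theta_k)S_k+\eta\cos(2\pi\theta_k)T_k+O(\varepsilon Z_k)\big]. \tag{11}
$$

**Escape within the cone.** Divide time into *blocks* of $N$ steps and *rounds* of two blocks, as defined before Lemma 7. By Lemma 8, a round in which (11) holds changes $\lfloor\theta\rfloor$ by at least

$$
\Gamma=\mathbf 1\{\text{the round is forward}\}-\frac C\eta\sum_{\text{irregular blocks of the round}}Z_{\rm av},
$$

where $Z_{\rm av}$ is the block average of $Z_k$. Lemma 7 and Cauchy–Schwarz give

$$
\mathbb E\Gamma\ge\tfrac15e^{-C\eta^2\Lambda}-C\eta^{-1}e^{-c\Lambda}>0,
$$

because $\Lambda\ge\eta^{-7}$ and $\eta$ is small.

Let $\Theta_k$ be the sum of $\Gamma$ over the complete rounds in $[k_0,k]$, minus a deterministic constant. By (10), the constant can be chosen so that $\theta_k-\theta_0\ge\Theta_k$ whenever the first $k$ steps are quiet. The variables $\Gamma$ are shifts of one integrable function of independent signs. The ergodic theorem thus gives

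$$
\delta\Theta_k/k\to\varrho:=\delta\,\mathbb E\Gamma/(2N)>0\quad\text{almost surely}.
$$

Consequently $\sup_k\|\mathbf v_k\|e^{-\delta\Theta_k}<\infty$ almost surely. Choose $R$ so large that, with probability at least $1/2$,

$$
\sqrt{2h}\|\mathbf v_k\|\le h\varepsilon^2\delta Re^{\delta\Theta_k}\quad\text{for all }k.
$$

If $\bar x_0\ge R$, induction shows that every step is quiet on this event, and (5) follows. All minibatch energies are even in $w$. Hence (5) has probability at least $1/2$ from every state with $|\bar x|\ge\max\{R,\|U\|\}$.

**Escape from every state.** Put $\Delta_k=\|U_k\|-|\bar x_k|$. By (9), its updated value before the Gaussian noise is added is at most

$$
(1-h+Chs)\|U_k\|-(1-Chs)|\bar x_k|\le(1-h/2)\Delta_k.
$$

Thus $\sup_k\mathbb E(\Delta_k)_+<\infty$, and Fatou's lemma gives $\liminf_k\Delta_k<\infty$ almost surely.

Suppose $\Delta_k\le D$, where $D\ge0$. Consider the event that the Gaussian increment raises $|\bar x|$ by at least $R+D+1$ and changes $U$ by at most 1. Its probability has a positive lower bound that does not depend on the state. On this event, $|\bar x_{k+1}|\ge\max\{R,\|U_{k+1}\|\}$.

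Therefore, almost surely, the conditional probability of (5) given the first $k$ steps does not tend to zero. Lévy's zero–one law proves (5).

Finally, (5) makes $\mathbb E|\bar w_k|^2$ grow exponentially, and the transport inequality transfers this growth to $F_k$. The fresh minibatch gives $\mathbf d_k$ conditional variance $s^2\|\mathbf w_k\|^2$. It gives $\tilde{\mathbf w}_{k+1}$ conditional variance at least $h^2s^2(1-1/n)\|\mathbf w_k\|^2$. This proves the remaining claims. ∎

## Proof of Corollary 3

We have $s^2\nu/\mu^2=h/h_2+(h/h_3)^2$, so Theorem 1 gives the lower bound.

For the upper bound, we may assume $C_\omega\ge81$ in Theorem 2, and we take $h=C_\omega h_*$. If $hL>80a$, part (a) applies. This covers the case $h_*=h_1$. Otherwise $h_*\in\{h_2,h_3\}$ and $s^2\nu\ge C_\omega\mu^2$, so part (b) applies whenever Condition B($\omega$) holds.

Use $\omega=1$ for vertex-transitive graphs and $\omega=\lambda_n/\lambda_2$ for general graphs. If $s^2/\mu^2\ge C_2nK$, use $\omega=2$, which is valid because $hLK\le C_2nK\mu^2/s^2\le1$. ∎

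## Proof of Theorem 4

Normalize as before, so that (7) holds. This leaves $\sigma^2/\mu$ unchanged, and for small $c_\omega$ it gives $\mu\le\varepsilon^3$. Use the periodic ratchet with $\ell=\sigma\sqrt\nu$. With $\pi_0$ from Lemma 7, set

$$
\theta_k=\bar x_k/\ell,\qquad j_*=\lfloor\varepsilon^2/\mu\rfloor\ge\eta^{-6},\qquad B=\lceil16j_*/\pi_0\rceil.
$$

The force $2\mu\bar x$ does not enter the recursion for $U$. Hence $\mathcal E_k=\|U_k/\ell-U_k^\circ\|$ satisfies

$$
\mathcal E_{k+1}\le(1-h/2)\mathcal E_k+Ch\varepsilon+\sqrt{2h}\|\mathbf v_k\|/\ell.
$$

Neither $B$ nor $N$ depends on $\sigma$. Take $\sigma$ large and consider any sufficiently late stretch of $B$ rounds. With probability at least $0.9$, all its steps are quiet and have $\mathcal E_k\le C\varepsilon$. On this event, (11) holds with error $O(\varepsilon)$ inside the bracket and an additional term $-2h\mu\theta_k$. In particular,

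$$
\theta_{k+1}=(1-2h\mu)\theta_k+O(h\varepsilon).
$$

A block starting with $|\theta|\le2j_*$ therefore stays in $|\theta|\le3j_*$. There the additional term is $O(h\varepsilon^2)$, so Lemma 8 applies. A block starting above $2j_*$ ends above $j_*$.

Consider $\min\{\lfloor\theta\rfloor,j_*\}$ while it is at least $-2j_*$. A regular block does not lower it, and an irregular block lowers it by at most $C/\eta$. A forward round raises it unless it already equals $j_*$.

*Losses.* By Lemma 7, the number of irregular blocks times $C/\eta$ has mean at most $C\eta^{-1}Be^{-c\Lambda}\le j_*/100$. It is thus at most $j_*/2$ with probability at least $0.98$.

*Gains.* Let $I_b$ indicate that round $b$ is forward, and let $p_b$ be its conditional probability given the earlier signs. Lemma 7 and Markov's inequality give $\sum_bp_b\ge B\pi_0/2\ge8j_*$ with probability at least $0.98$. Since $1-p(1-e^{-1})\le e^{-p/2}$, the process $\exp\sum_b(p_b/2-I_b)$ is a supermartingale. Hence

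$$
\mathbb P\Big(\sum_bI_b<3j_*\Big)\le0.02+e^{-j_*}.
$$

All three good events hold together with probability at least $0.8$. In that case, either $|\theta|>j_*$ at the start of the stretch, or $\lfloor\theta\rfloor$ reaches $j_*$ and ends at least at $j_*/2$. Therefore

$$
\limsup_k\mathbb E\bar x_k^2\ge j_*^2\ell^2/10.
$$

Lemma 6 gives $\mathbb E_{p^*}x^2\le1/(n\mu)$. For large $\sigma$, the transport inequality yields

$$
\limsup_kF_k\ge cn\mu j_*^2\ell^2\ge c\varepsilon^4n\nu\sigma^2/\mu.
$$

Undoing the normalization proves the theorem. ∎

## Useful Lemmas

**Lemma 5.** *If $\nabla f$ is $L$-Lipschitz and Assumption 3 holds, then $f^*>-\infty$ and, for all $w$,*

$$
\mu^2|w-w^*|^2\le2|\nabla f(w)|^2+\frac{8Ld_w}{n},\qquad
\mu(f(w)-f^*)\le|\nabla f(w)|^2+\frac{5Ld_w}{n}.
$$

**Proof.** Let $q=\mathcal N(w,I/(nL))$. Smoothness gives

$$
\mathbb E_q|\nabla\log(q/p^*)|^2\le2n^2|\nabla f(w)|^2+8nLd_w.
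$$

The LSI and the transport inequality give the first bound.

Smoothness also gives $\int e^{-nf}\ge e^{-nf(w')}(2\pi/(nL))^{d_w/2}$ for every $w'$, so $f^*$ is finite. Together with $n\mathbb E_qf\ge nf(w)-d_w/2$, this yields

$$
\mathrm{KL}(q\|p^*)\ge n(f(w)-f^*)-d_w.
$$

The LSI and $\mu\le L$ give the second bound. ∎

**Lemma 6.** *Let $\mu\le\varepsilon$, and for the geometric ratchet let $\delta,s\le\varepsilon$. Then $f=\mu x^2+y^2/2-\varepsilon H$, where $\nabla H$ is $C$-Lipschitz and*

$$
|\nabla H|\le C|\ell|,\qquad \partial_xH=\ell\big[\partial_\theta\psi(\theta,y/\ell)+O(\varepsilon)\big].
$$

*All minibatch gradients are 2-Lipschitz. The posterior satisfies an LSI with constant $n\mu$, and $\mathbb E_{p^*}x^2\le1/(n\mu)$.*

**Proof.** We have $H=\ell^2(\psi-\varepsilon\chi^2/2)$. The functions $\psi$ and $\chi$ remain bounded after any two applications of $\partial_\theta$, $\partial_t$ and $t\partial_t$. For $x\ne0$ and any smooth $g(\theta,t)$, evaluated at $t=y/\ell$,

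$$
\partial_x(\ell^jg)=\ell^{j-1}(\partial_\theta+j\delta-\delta t\partial_t)g,\qquad
\partial_y(\ell^jg)=\ell^{j-1}\partial_tg.
$$

For the periodic ratchet these formulas hold everywhere with $\delta=0$. For the geometric ratchet, $\ell\chi$ and $\nabla H$ extend continuously by zero across $x=0$. This proves the derivative bounds and shows that $\ell\chi$ is $C$-Lipschitz.

The map $(x,y)\mapsto(x,u)$, with $u=y-\varepsilon\ell\chi$, thus has a $(1+C\varepsilon)$-Lipschitz inverse. The image of $p^*$ has density proportional to $e^{-n\mu x^2-nu^2/2}$ times a Jacobian factor $1+O(\varepsilon)$. The Gaussian has LSI constant $2n\mu$ and $x$-variance $1/(2n\mu)$. The variance bound follows. Perturbation and the chain rule give $p^*$ an LSI constant of at least $2n\mu(1-C\varepsilon)\ge n\mu$. ∎

The last two lemmas use constants $c_0\in(0,1)$ and $C_0$ that depend only on $\omega$ and are fixed in the next proof. Let $N$ be the least multiple of $\eta^{-3}$ with $Nh\varepsilon\eta\ge4/c_0$. Then

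$$
Nh\varepsilon\le C/\eta,\qquad \Lambda:=Nn\nu\ge Nh\ge\eta^{-7}.
$$

A block has $N$ steps and is divided into $\eta^{-3}$ equal *windows*.

- A block is *regular* if its average of $T_k$ is at least $c_0$ and its average of $Z_k$ is at most $C_0$.
- A regular block is *positive* if, in every window, the averages of $T_k$ and $S_k$ are at least $c_0$ and $2\eta$, respectively. It is *negative* if the same holds with $-S_k$ in place of $S_k$.
- A round is *forward* if its first block is positive and its second is negative.

**Lemma 7.** *Under (7), $\mathbb EZ_k^2\le C$, and a block is irregular with probability at most $Ce^{-c\Lambda}$. There is a number $\pi_0\ge\frac14e^{-C\eta^2\Lambda}$ such that, with probability at least $0.99$ over the signs before a round, the conditional probability that the round is forward is at least $\pi_0$.*

**Proof.** *Variances.* On an eigenvector of $A$ with eigenvalue $a_j>0$, the $y$-part of $M$ is

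$$
M_j=\begin{pmatrix}1-a_j-h&-a_j/2\\-2h&1-a_j\end{pmatrix},\qquad
\|M_j\|\le1-\frac{a_j}5,\quad\|M_j-I\|\le Ca_j.
$$

The response $(1,0)M_j^t(1,2)^\top$ starts at 1, changes by at most $Ca_j$ per step, and is $O((1-a_j/5)^t)$. Its squares therefore sum to order $1/a_j$. For the average, the response $(1-h)^t$ gives order $1/h$. Distinct modes are uncorrelated, so

$$
\mathbb EY_{i,k}^2\asymp\nu_i/\nu,\qquad\mathbb E\|U_k^\circ\|^2\le C,\qquad\mathbb EZ_k^2\le C.
$$

A sum of weighted independent signs satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality and (7) therefore bound $\mathbb ET_k$ below. Since $\phi'(t)=(1+t^2)^{-3/2}$ is convex in $t^2$, Jensen's inequality bounds $\mathbb E\langle\phi'(Y_k)\rangle$ below. Choose $c_0$ so that both means are at least $3c_0$.

*Concentration.* Under any product law on the signs, the average of $S_k$, $T_k$ or $Z_k$ over $N'$ consecutive steps deviates from its mean by more than $r$ with probability at most

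$$
C\exp(-cr^2N'n\nu). \tag{12}
$$

To see this, note that the map from signs to $U^\circ$ is linear. On square-summable inputs, Young's inequality gives

$$
\sum_k\|U_k^\circ\|^2\le\frac5{n\nu}\sum_{i,k}\tau_{i,k}^2.
$$

The functions $\phi$ and $\phi^2$ have integrable second derivatives, so each is a difference of convex $C$-Lipschitz functions. The average of $Z_k-1$ is a combination of the norms $\|U_t^\circ\|$, with nonnegative weights of size at most $3/N'$ and sum at most 3. Each of the three averages is thus a difference of convex $C(N'n\nu)^{-1/2}$-Lipschitz functions of the signs. Talagrand's inequality gives (12). The infinite past causes no difficulty, since the defining series converge uniformly.

*Tilting.* Let the round occupy $0\le k<2N$. For $m\in[0,1]$, let $\mathbb P_m$ give each sign mean $-m\sqrt\nu$ in the first block and $+m\sqrt\nu$ in the second, leaving the others unchanged.

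Only the network average acquires a mean. Precisely, $\mathbb E_mY_{i,k}=mo_k$, where $o_0=0$ and $o_{k+1}=(1-h)o_k\pm h$, with the upper sign in the first block. Thus $|o_k|\le1$, and every window average of $o_k$ is within $2/(hN\eta^3)\le2\eta^4$ of $\pm1$.

Tilting does not increase the variances. We can therefore fix $C_0$ with $\mathbb E_mZ_k\le C_0-1$ for all $m\in[0,1]$. At $m=0$, (12) now gives the stated probability of an irregular block.

Write $Y_{i,k}=\sum_\iota\gamma_\iota\tau_\iota$, where $\iota$ ranges over agent–time pairs. Let $g$ have bounded first and second derivatives. Half the change in $g(Y_{i,k})$ when $\tau_\iota$ goes from $-1$ to $1$ is $\gamma_\iota g'(Y_{i,k})+O(\gamma_\iota^2)$. Differentiating the product measure and using $\sum_\iota\gamma_\iota^2\le C\nu_i/\nu$ gives

$$
\frac{d}{dm}\mathbb E_m\langle g(Y_k)\rangle=o_k\,\mathbb E_m\langle g'(Y_k)\rangle+O(\sqrt\nu).
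$$

For $g=\phi^2$ and $g=\phi'$, this shows that the means change by $O(m)$. For $g=\phi$, symmetry gives $\mathbb E_0S_k=0$, and so

$$
\mathbb E_mS_k=m\big[o_k\mathbb E_0\langle\phi'(Y_k)\rangle+O(m+\sqrt\nu)\big].
$$

Take $m=2\eta/c_0$. In every window, the expected averages of $T_k$ and $\pm S_k$ are then at least $2c_0$ and $3\eta$. By (12),

$$
\mathbb P_m(\text{not forward})\le C\eta^{-3}e^{-c\eta^5\Lambda}\le0.005.
$$

The earlier signs have the same law under $\mathbb P_m$ and $\mathbb P_0$. By Markov's inequality, with probability at least $0.99$ the conditional $\mathbb P_m$-probability of a forward round is at least $1/2$.

The density $d\mathbb P_m/d\mathbb P_0$ is independent of the earlier signs. Its second moment is $(1+m^2\nu)^{2Nn}\le e^{2m^2\Lambda}$. Conditional Cauchy–Schwarz proves the claim with $\pi_0=\frac14e^{-2m^2\Lambda}$. ∎

**Lemma 8.** *Suppose that (11) holds throughout the block or round in question.*

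1. *A block changes $\lfloor\theta\rfloor$ by at most $CZ_{\rm av}/\eta$.*
2. *A regular block does not lower $\lfloor\theta\rfloor$.*
3. *A forward round raises $\lfloor\theta\rfloor$ by at least one.*

**Proof.** The first claim follows from $Nh\varepsilon\le C/\eta$ and $Z_k\ge1$.

In a regular block, the absolute values of the error terms in (11) sum to at most $CNh\varepsilon^2\le C\eta^5$. Each single step also has size at most $C\eta^5$. Let $j$ be the initial value of $\lfloor\theta\rfloor$. When $|\theta_k-j|\le1/12$, we have $P'(\theta_k)=0$, and the main part of the step is at least $h\varepsilon\eta T_k/2\ge0$.

If the path never exceeded $j+1/12$, it would stay above $j-C\eta^5$ and gain at least $2-C\eta^5$, a contradiction. After its last time above $j+1/12$, it loses at most $C\eta^5$. It therefore ends above $j$, which proves the second claim.

Now suppose that the block is positive and $j$ is even, or that it is negative and $j$ is odd. Within one window, $\theta$ moves by at most $C\eta^2$. If the window starts at $\vartheta$, its increment is

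$$
N\eta^3h\varepsilon\big[P'(\vartheta)S_{\rm av}+\eta\cos(2\pi\vartheta)T_{\rm av}+O(\eta^2)\big]+O(\eta^5),
$$

where the averages are taken over the window.

For $\vartheta\in[j,j+13/12]$, the first term in the bracket is nonnegative. If $\vartheta$ is within $1/6$ of an integer, the second term is at least $\eta c_0/2$. Otherwise the first is at least $2\eta$ and the second is at least $-\eta$. In both cases the window gains at least $\frac32\eta^3$.

There are $\eta^{-3}$ windows, so one of them ends above $j+13/12$. After the last such window, the next loses at most $C\eta^2$ and any later ones gain. The block thus ends above $j+1$.

In a forward round, neither block lowers $\lfloor\theta\rfloor$. If the first block does not raise it, its value is odd, and then the second block raises it. ∎
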